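# SketchGAI: The Optimal Memory–Sample Trade-off for Good Arm Identification Under Small Threshold Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In good arm identification (GAI), a learner reports each arm whose mean exceeds a threshold, once and as early as possible. The standard algorithms keep statistics for all $K$ arms. We show that when some threshold gaps are small, early outputs require a large memory, and we determine how large. Suppose that $\lambda$ arms exceed the threshold by $\Delta$, where $\sqrt K\le\lambda\le K/2$, and that the learner has $S$ bits of memory, with $S$ at least polylogarithmic. At fixed confidence, the minimax number of samples before the $\lambda$-th output is
$$\Theta\left(\frac{K\log K}{\Delta^2}+\frac{\lambda^2\log^2(K/\lambda)}{S\,\Delta^2}\right).$$
One algorithm, SketchGAI, attains this rate for all $\lambda$ at once without knowing $\Delta$. Its total sample complexity matches the bound of lil'HDoC. The lower bound holds even if the learner knows $\lambda$ and $\Delta$ and has unlimited time for the remaining outputs.

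## 1 Introduction

In a pure-exploration bandit problem, a learner samples $K$ unknown reward distributions, called arms, to answer a question about their means. Best arm identification asks for the largest mean. The thresholding bandit problem asks which means exceed a given threshold [15]. Kano et al. [12] introduced good arm identification (GAI), in which the arms above the threshold are reported one at a time while sampling continues. The aim is to make the time $\tau_\lambda$ of the $\lambda$-th output small for every $\lambda$.

Tsai, Tsai and Lin [21] drew attention to GAI with small threshold gaps, motivated by recommendation systems in which many items lie close to the threshold. Their algorithm lil'HDoC reduces the total number of samples while keeping early outputs fast. Like its predecessor HDoC [12], it stores counters for every arm and the set of arms that are still active.

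We ask whether this storage is necessary. Neither objective needs it in isolation. Testing the arms one after another finds all good arms with logarithmic memory. Finding $\lambda$ good arms and then stopping is just as easy (Section 3).

The difficulty comes from combining the two. A learner that reports $\lambda$ arms quickly must skip the arms with small gaps and return to them later. On its return it must know which arms it has already reported. It can store its earlier decisions, or it can try to reproduce them by sampling again. Borderline decisions made from noisy samples do not repeat, and making them repeat costs samples.

Our contributions are the following.

- **An algorithm.** SketchGAI uses $S$ bits and attains the rate in the abstract for every $\lambda$ simultaneously. Its total sample complexity is $O(\sum_i\Delta_i^{-2}\log(K/\delta))$, with no penalty for small memory (Theorems 1–3).
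- **A matching lower bound.** Both terms of the rate are necessary, including their logarithmic factors (Theorem 4). Hence $\Theta(K/\log K)$ bits are necessary and sufficient for the unrestricted minimax rate. With polylogarithmic memory, the cost of the first $K/2$ outputs is nearly quadratic in $K$.
- **The role of small gaps.** For every lower bound on the smallest threshold gap, we determine the rate within a factor $O(\log^2K)$ (Corollary 1). A polynomial memory penalty appears only if the smallest gap is much less than $\Delta$.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the basic tools. Section 5 presents the algorithm and its guarantees, Section 6 proves the lower bound, and Section 7 concludes. The appendices prove the technical lemmas.

## 2 Background

### 2.1 Good Arm Identification

HDoC [12] samples by an upper confidence index and removes an arm once its confidence interval excludes the threshold. lil'HDoC [21] adds an initial sampling stage and uses iterated-logarithm intervals. Katz-Samuels and Jamieson [13] and Li and Cheung [14] give finer instance-dependent bounds for the first outputs. These works do not restrict memory. Table 1 compares the guarantees.

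| | Memory | First $\lambda$ arms | Total |
|---|---|---|---|
| HDoC | $\Theta(K)$ counters | $K\log(K/\tilde\Delta)/\tilde\Delta^2$ | $K\log(K/\tilde\Delta)/\tilde\Delta^2$ |
| lil'HDoC | $\Theta(K)$ counters | $K\log(K/\tilde\Delta)/\tilde\Delta^2$ | $K(\log K+\log\log\frac1{\tilde\Delta})/\tilde\Delta^2$ |
| SketchGAI | $S$ bits | $\big(K\log K+\frac{\lambda^2}{S}\log^2\frac{eK}{\lambda}\big)/\Delta_{(\lambda)}^2$ | $\sum_i\Delta_i^{-2}\log K$ |

*Table 1. Orders of the upper bounds at fixed $\delta$. Here $\tilde\Delta$ is the minimum of the threshold gaps and the half-differences of consecutive means, and $\Delta_{(\lambda)}$ is the gap of the $\lambda$-th best arm. The last row assumes (3), under which iterated logarithms are absorbed by $\log K$.*

### 2.2 Memory and Replicability

Streaming bandit algorithms limit the number of stored arms and the order of access [1]. Limits on the number of bits have been studied for batched regret minimization [10] and for identification in adversarial bandits [5]. Our learner is fully adaptive, faces stochastic rewards, and may pull any arm at any time.

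Our rate resembles the quadratic time–space trade-offs for sorting and for listing unique elements [4, 2], which also use a write-only output. Those trade-offs hold without noise. Ours is caused by noise: with exact observations, a few passes and logarithmic memory would suffice.

Several ingredients come from earlier work.

- Random cutoffs are the basic device of replicable learning [11]. Hopkins et al. [9] combine them with sequential tests and study the quadratic cost of testing many coins replicably. Dixon et al. [6] study algorithms whose output falls in a short list.
- Recovering a string from a hash and a noisy copy is Slepian–Wolf coding [19], also used in secure sketches [7].
- Our lower bound uses a score identity of the fingerprinting type. Steinke and Ullman [20] used one, with a concentrated prior, to obtain a logarithmic factor in private selection. We combine it with the maximal inequality behind information bounds on selection bias [17].
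- Bounds of order $K\log\lambda$ without memory limits are known in related models [8, 16, 18]. Theorem 4(c) is a bound of this kind, included for completeness.

The new result is the memory term, with matching upper and lower bounds.

## 3 Problem Setting

There are $K$ Bernoulli arms with unknown means $\mu_i$, a threshold $\xi\in(0,1)$, and an error rate $\delta\le1/4$. Put $x_i=\mu_i-\xi$ and $\Delta_i=|x_i|$. Arm $i$ is *good* if $x_i>0$, and $m$ denotes the number of good arms.

A *$\gamma$-instance* is one with $\Delta_i\ge\gamma$ for all $i$. The algorithm needs this floor only so that its counters fit in memory, and $\gamma$ may be exponentially small in $S$.

An *$S$-bit learner* keeps a state in $\{0,1\}^S$ between pulls. In each round it chooses an arm using its state and fresh random bits, and observes a reward. It may then append arms to its output, and it moves to a new state or stops. Computation within a round is free. The output is write-only, so anything the learner knows about its past outputs counts toward $S$.

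An arm is a *mistake* if it is bad and is output, or if it is good and is not output exactly once. A learner is *$\delta$-correct* if, on every $\gamma$-instance, it stops without a mistake with probability at least $1-\delta$. We write $\tau_\lambda$ for the number of pulls until $\lambda$ distinct arms have been output, and $\tau_{\rm stop}$ for the total number of pulls.

A learner allowed to stop after a given number $\lambda\le m$ of outputs needs only logarithmic memory. It makes silent passes at doubling precision and counts the arms that are clearly good. When the count reaches $\lambda$, one more pass at a constant factor higher precision outputs $\lambda$ good arms.

## 4 Preliminary

Table 2 lists the notation. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Section 6, where they may depend on $\xi$.

| Symbol | Meaning |
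|---|---|
| $x_i,\ x_i^+$ | $\mu_i-\xi$ and $\max(x_i,0)$ |
| $\Delta_{(\lambda)}$ | The $\lambda$-th largest $x_i$, for $\lambda\le m$ |
| $L_\lambda$ | $\ln(eK/\lambda)$ |
| $\ell$ | The least power of two that is at least $10\ln(K/\delta)$ |
| $S,\ \gamma$ | Memory in bits, and floor on the gaps |

*Table 2. Notation.*

**Lemma 1 (Bellare and Rompel [3]).** Let $k\ge4$ be even. Let $X$ be a sum of $k$-wise independent variables in $[0,1]$, with mean $\nu$. For $A>0$,
$$\Pr(|X-\nu|\ge A)\le8\big((k\nu+k^2)/A^2\big)^{k/2}.$$

**Lemma 2.** Let $Y$ be a sum of independent variables in $[0,1]$. Each of the events $Y>2\mathbb EY+\ell$ and $Y<\mathbb EY/2-\ell$ has probability at most $e^{-\ell}$.

*Proof.* Apply Markov's inequality, using $\mathbb Ee^Y\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. ∎

The algorithm uses two tests. In both, $\hat x$ is the average of a fresh batch of rewards from arm $i$, minus $\xi$.

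**The test Sign$(i)$.** For $\eta=1,\frac12,\frac14,\dots$, compute $\hat x$ from $8\ell/\eta^2$ pulls. When $|\hat x|>\eta$, return the sign of $\hat x$.

Call a run *accurate* if each estimate has error at most $\eta/2$. By Hoeffding's inequality, each estimate violates this with probability at most $2e^{-4\ell}$. An accurate run stops at some $\eta\in[\Delta_i/3,2\Delta_i]$. It returns the correct sign and uses $\Theta(\ell/\Delta_i^2)$ pulls.

The second test compares $x_i$ with a cutoff. It is deliberately unreliable near the cutoff, which saves a factor $\ell$ in samples. Its batch sizes follow the continuous nonincreasing function
$$
\varphi(d)=\begin{cases}1&0\le d\le1,\\ d^{-3/2}&1\le d\le\sqrt\ell,\\ (\ell d)^{-1/2}&\sqrt\ell\le d\le\ell,\\ \ell/d^2&d\ge\ell.\end{cases}
$$
For $d\ge1$,
$$
\frac{\varphi(d)}4\le\varphi(2d)\le\frac{\varphi(d)}{\sqrt2},\qquad \frac1{d^2}\le\varphi(d)\le\frac{\ell}{d^2}. \tag{1}
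$$
Moreover,
$$
\varphi(d)\ge d^{-3/2}\quad(1\le d\le2\ell),\qquad \int_0^\infty\varphi\le6. \tag{2}
$$

**The test Compare$(i,c_i,w)$.** Let $J$ be the least integer with $2^Jw\ge1$. In all our uses, $w\le1/(4\ell)$ and $J\le e^\ell$. For $j=J,J-1,\dots,0$, compute $\hat x$ from $\lceil8\varphi(2^j)/w^2\rceil$ pulls, and stop if $|\hat x-c_i|>2^jw$ or $j=0$. Return the bit $z=\mathbf 1\{\hat x>c_i\}$ and the level $j$.

The *load* of the run is $Y=\varphi(2^j)$. The run is *accurate* if its estimate at every level with $2^j\ge\ell$ has error at most $2^{j-1}w$. Let $d_i$ be $|x_i-c_i|/w$ clipped to $[1,2^J]$.

**Lemma 3 (Compare).**

1. A run uses at most $CY/w^2$ pulls. It is inaccurate with probability at most $e^{-\ell}$.
2. In an accurate run, $|x_i-c_i|>1.5\ell w$ implies $z=\mathbf 1\{x_i>c_i\}$, and $2^j\ge4\ell$ implies $|x_i-c_i|>2\ell w$.
3. $c\varphi(d_i)\le\mathbb EY\le C\varphi(d_i)$.
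4. Let $(z,j)$ and $(z',j')$ come from independent runs. Put $X_i=4^{j'}$ if both are accurate and $z\ne z'$, and $X_i=1$ otherwise. Then $\mathbb EX_i\le1+C\varphi(d_i)$.

*Proof.* See Appendix A.

## 5 Algorithm

Throughout this section we assume that
$$C_0\big(\ln^3(K/\delta)+\ln(1/\gamma)\big)\le S\le K \tag{3}$$
for a large constant $C_0$. Set
$$s=\min\Big\{\frac S{C_2},\frac K{2^{13}\ell}\Big\},\qquad \rho=\frac K{s\ell},\qquad \bar u=\sqrt\rho\,\ln\rho,$$
where $C_2$ is fixed in the proof of Theorem 1. For $C_0$ large enough, $s\ge\ell$, $\rho\ge2^{13}$ and $1\le\bar u\le\rho/8$.

SketchGAI works in phases $r=0,1,\dots$. Phase $r$ has a budget $B$, a resolution $w$ and a base density $b$:
$$B=4^rK\ell,\qquad w=\sqrt{s/B},\qquad b=\frac s{Kw}.$$
These satisfy
$$B=\frac s{w^2}=\frac{K^2b^2}s,\qquad \ell w=\frac1{\rho b}\le\rho^{-1/2}. \tag{4}$$

In each phase, every arm is compared with its own cutoff, and the cutoffs decrease from phase to phase. An arm is output when its bit changes from 0 to 1. The $K$ bits of a phase are kept in a record of $O(s)$ bits, from which the next phase recovers them by sampling again.

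**Cutoffs.** Let $N\in[K,2K)$ be a power of two. Once, at the start, draw $2\ell$-wise independent variables $U_1,\dots,U_K$, uniform on $\{1/N,2/N,\dots,1\}$. They are stored as a random polynomial of degree less than $2\ell$ over the field with $N$ elements. Given a slope $a\in[b,\bar ub]$, set
$$\theta_i=\frac1a\ln\Big(1+\frac abU_i\Big),\qquad c_i=\theta_i+6\ell w. \tag{5}$$
Up to discretization, $\theta_i$ has density $be^{a\theta}$. This shape ties the probability that an arm is borderline to the probability that it is output.

**Calibration.** The slope is chosen by estimating
$$M(a)=\frac1K\sum_{i=1}^K\min\{e^{ax_i^+},\,1+a/b\}.$$
Fix a grid of $O(\ell^2)$ values $u$ from $1$ to $\bar u$, with consecutive ratios at most $1+1/\ell$. Draw $\lceil8\ell(1+\bar u)\rceil$ arms uniformly with replacement, and estimate each from $\lceil\ell(\bar ub)^2\rceil$ pulls. Using one counter per grid value, compute the average $\hat M_u$ of $\lceil\min\{e^{ub\hat x^+},1+u\}\rceil$ over these arms.

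Let $u^*$ be the largest grid value with $\hat M_u\le600$. It exists because $\hat M_1\le2$. The new slope is the larger of $u^*b$ and the previous slope.

**Writing a record.** Fix a field of characteristic two whose size is the least power of two above $e^{(2C_1+1)\ell}$, where $C_1$ is the constant in Appendix D. Once, at the start, draw a uniform field element $\alpha$. The *fingerprint* of a set $A$ of arms is $f(A)=\sum_{i\in A}\alpha^i$.

Run Compare on arms $1,\dots,K$ in order. Split the arms into consecutive blocks, closing a block when its total load reaches $\ell$ or the arms run out. For each block, store its last index and the fingerprint of $\{i\text{ in the block}:z_i=1\}$.

**Reading a record.** Process the blocks in order, using the cutoffs and resolution with which they were written.

1. Run Compare again on each arm of the block, obtaining $(z_i',j_i')$. Compute the fingerprint of the arms with $z_i'=1$. List the arms with $2^{j_i'}\le2\ell$, together with their results.
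2. Find a subset $A$ of the list such that $\prod_{i\in A}4^{j_i'}\le e^{C_1\ell}$ and $f(A)$ is the sum of the stored and new fingerprints. Flip the listed bits in $A$.
3. Go through the block again. For a listed arm, return its corrected bit. For any other arm, return the bit from a third run of Compare.

> **Algorithm 1: SketchGAI**
>
> **Input:** $K,\xi,\delta,S$.
>
> Draw the polynomial defining $(U_i)$ and the element $\alpha$. Set $a=0$. Before phase 0, all old bits are 0.
>
> **For** $r=0,1,2,\dots$:
>
> 1. *Trial.* Run Sign on all arms without output, abandoning the attempt after $B$ pulls.
> 2. *Final pass.* If the trial finished, read the old record. Run Sign afresh on each arm with old bit 0, and output it if the result is positive. Then **stop**.
> 3. *Calibration.* Update $a$.
> 4. *Sweep.* For $i=1,\dots,K$, read the old bit of $i$, run Compare$(i,c_i,w)$, and write the new bit to the new record. Output $i$ if its old bit is 0 and its new bit is 1.
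> 5. Replace the old record by the new one.
>
> Halt if reading fails or if the state would exceed $S$ bits.

The next three lemmas concern one phase. They are proved in Appendices B–D.

**Lemma 4 (calibration).** Calibration uses $O(B)$ pulls. Suppose that the previous slope, if any, satisfied $M\le3300$ in its own phase. Except with probability $CKe^{-\ell}$, the new slope satisfies $b\le a\le\bar ub$ and $M(a)\le3300$, and either $a=\bar ub$ or $M(a)\ge20$.

**Lemma 5 (cutoffs).** Fix $a=ub$ with $1\le u\le\bar u$ and $M(a)\le3300$. Except with probability $16e^{-\ell}$ over $(U_i)$:

1. $\sum_i\varphi(d_i)\le Cs$.
2. If $M(a)\ge20$, at least $K/u$ arms satisfy $x_i>c_i+1.5\ell w$.

**Lemma 6 (records).** Fix the cutoffs and put $\Phi=\sum_i\varphi(d_i)$. Except with probability $CK^2e^{-\ell}$, all runs of Compare are accurate and reading returns exactly the written bits. On the same event, writing and reading use $O((\Phi+\ell)/w^2)$ pulls, the record has $O(\Phi+\ell)$ bits, and every list has $O(\ell^2)$ arms.

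### 5.1 Correctness of SketchGAI

**Theorem 1.** Under (3), SketchGAI is a $\delta$-correct $S$-bit learner. On each $\gamma$-instance there is an event $\mathcal E$ of probability at least $1-\delta$ on which it stops without a mistake and each phase uses $O(B)$ pulls.

*Proof.* Let $R=\lceil\log_2(1/\gamma)\rceil+C$. By (3), $R<K$. Generate the randomness of phases $0,\dots,R$ in advance, in the following order:

- the calibrations, and two runs of Sign per arm and phase;
- the variables $U_i$;
- three runs of Compare per arm and phase;
- the element $\alpha$.

The algorithm uses each run at most once. The slopes depend only on the calibrations, so they are independent of $(U_i)$.

Let $\mathcal E$ be the event that all these runs are accurate and the conclusions of Lemmas 4–6 hold in every phase. A union bound gives $\Pr(\mathcal E^c)\le CK^3e^{-\ell}\le\delta$. We now work on $\mathcal E$.

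*Resources.* We have $\Phi=O(s)$ in every phase. A record therefore has $O(s)$ bits and costs $O(s/w^2)=O(B)$ pulls to write and read.

The random seeds, the list and the calibration counters take $O(\ell^3)$ bits. A slope is stored as a phase number and a grid index. The remaining counters take $O(\ell+\log(1/\gamma))$ bits. Choosing $C_2$ and then $C_0$ large makes the total at most $S$.

Put $Q=\ell\sum_i\Delta_i^{-2}$. A complete trial uses $\Theta(Q)$ pulls. If the trial finishes, then $Q=O(B)$, so the final pass also costs $O(B)$. The trial does finish once $B\ge CQ$, which happens by phase $R$.

*Outputs.* If arm $i$ gets bit 1 in some phase, Lemma 3(2) gives
$$x_i\ge c_i-1.5\ell w=\theta_i+4.5\ell w>0.$$
So only good arms are output in sweeps.

The quantity $\theta_i$ in (5) is nonincreasing in both $a$ and $b$, and neither parameter decreases. The next phase thus has resolution $w'=w/2$ and cutoff $c_i'\le\theta_i+3\ell w$. It follows that $x_i>c_i'+1.5\ell w'$, so the arm gets bit 1 again.

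After each sweep, the arms with bit 1 are therefore exactly those output so far, and each has been output once. The final pass outputs exactly the remaining good arms. ∎

### 5.2 First $\lambda$ Arms Sampling Complexity

**Theorem 2.** On $\mathcal E$, simultaneously for all $\lambda\le m$,
$$\tau_\lambda\le\frac C{\Delta_{(\lambda)}^2}\Big(K\ln\frac K\delta+\frac{\lambda^2}S\ln^2\frac{eK}\lambda\Big).$$

*Proof.* Write $\Delta=\Delta_{(\lambda)}$. Consider the first phase with
$$B\ge9\big(K\ell+\lambda^2L_\lambda^2/s\big)/\Delta^2.$$
The budgets grow geometrically, so the pulls through this phase total $O(B)$. This is within the claimed bound, because $1/s\le C/S+C\ell/K$ and $\lambda L_\lambda\le K$.

If the algorithm stops by this phase, we are done. Otherwise, we show that at least $\lambda$ arms get bit 1 in its sweep. By (4),
$$b\Delta\ge3\max\{\rho^{-1/2},\lambda L_\lambda/K\},\qquad 8\ell w=\frac8{\rho b}<\frac\Delta3.$$
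Put $u=a/b$.

*Case 1: $u=\bar u$ or $u\ge K/\lambda$.* The function $\ln(1+u)/u$ is decreasing. It is at most $\rho^{-1/2}$ at $\bar u$, and at most $\lambda L_\lambda/K$ at $K/\lambda$. Hence every $\theta_i$ is at most $\ln(1+u)/(ub)\le\Delta/3$. Each of the best $\lambda$ arms then satisfies $x_i>c_i+1.5\ell w$ and gets bit 1.

*Case 2: $u<\bar u$ and $u<K/\lambda$.* Lemma 4 gives $M(a)\ge20$. By Lemmas 5(2) and 3(2), at least $K/u>\lambda$ arms get bit 1. ∎

### 5.3 Total Sample Complexity

**Theorem 3.** On $\mathcal E$, $\ \tau_{\rm stop}\le C\ln(K/\delta)\sum_i\Delta_i^{-2}$.

*Proof.* The initial budget is $K\ell\le Q$. The algorithm stops no later than the first phase with $B\ge CQ$. Summing the phase costs gives $O(Q)$. ∎

## 6 Lower Bound

In this section the learner may also read the current time and an unlimited random tape, at no cost in memory. It may know $\lambda$ and $\Delta$, and it may make up to $D$ mistakes.

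**Theorem 4.** Let $C\le\lambda\le K/2$, $\Delta\le\min(\xi,1-\xi)/4$, $\gamma\le\Delta/2$, $S\ge1$ and $0\le D\le c\lambda$. Suppose that an $S$-bit learner satisfies both of the following.

- On every $\gamma$-instance, it makes at most $D$ mistakes with probability at least $3/4$.
- On every $\gamma$-instance with at least $\lambda$ arms having $x_i\ge\Delta$, it has $\tau_\lambda\le T$ with probability at least $3/4$.

Then:

**(a)** If $\gamma\le\Delta/K^2$, then $T\ge c\,\dfrac{\lambda^2L_\lambda^2}{(S+D)\Delta^2}$.

**(b)** For any such $\gamma$, $\ T\ge c\min\Big\{\dfrac K{\gamma^2},\dfrac{\lambda^2}{(S+D)\Delta^2}\Big\}$.

**(c)** If $D=0$, then $T\ge cK\ln\lambda/\Delta^2$, whatever the value of $S$.

The idea behind (a) and (b) is as follows. To select good arms, the learner must choose a set that is correlated with the reward noise. But to finish correctly, it must choose one of about $2^S$ sets that are independent of that noise. This limits the correlation to $O(\sqrt{TS})$.

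### 6.1 Memory Limits the Correlation with the Noise

Put $k=\min\{\lambda,\lfloor K/10^5\rfloor\}$. Then $k\ge c\lambda$, and we may assume that $k$ is large and $D\le k/4$.

The first $\lceil K/2\rceil$ arms are *random*: their values $x_i$ are independent draws from a prior on $[-2\Delta,2\Delta]$. Of the other arms, $\lambda-k$ have $x_i=\Delta$ and the rest have $x_i=-\Delta$.

Let $O$ be the set of arms output by time $T$. For a set $A$, let $F(A)$ consist of its $k$ lowest-indexed random arms, or all its random arms if there are fewer. Put $Z=F(O)$. If $\tau_\lambda\le T$ and there are at most $D$ mistakes, then
$$Z\text{ contains at least }k-D\text{ good arms and at most }D\text{ bad arms.} \tag{6}$$

The prior will consist of a density $\pi$ and possibly an atom outside the support of $\pi$. Let $h:\mathbb R\to[0,1]$ vanish outside that support, with $h\pi$ Lipschitz on $\mathbb R$. Define $\psi=-(h\pi)'/\pi$ where $\pi>0$, and $\psi=0$ elsewhere.

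**Lemma 7.** Outside an event of probability $0.03$, either there are more than $D$ mistakes or
$$\sum_{i\in Z}\psi(x_i)\le C\sqrt{T(S+D)}+C\Big(\mathbb E\sum_{i\in Z}\psi(x_i)^2\Big)^{1/2}.$$

*Proof.* Let $A_t$ and $R_t$ be the arm and reward at time $t$. For a random arm $i$, define
$$W_i=h(x_i)\sum_{t\le T:\,A_t=i}\frac{R_t-\mu_i}{\mu_i(1-\mu_i)}.$$
Given $x$, this is a martingale with bounded increments. Thus $\mathbb E\sum_iW_i^2\le CT$.

*Step 1: a bound on $\sum_{i\in Z}W_i$.* Generate rewards from a table with an independent entry for every time and arm. Condition on $x$, the random tape, and the entries after time $T$.

For each state $v$, let $O_v$ be the set of good arms that the learner never outputs after time $T$ if its state at time $T$ is $v$. Under our conditioning, these are at most $2^S$ fixed sets. The rewards up to time $T$ keep their original law given $x$. By Azuma's inequality and a union bound, with probability at least $0.99$,
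$$\max_v\sum_{i\in F(O_v)}W_i\le C\sqrt{TS}.$$

Let $v$ be the actual state at time $T$. An arm in $O\setminus O_v$ is bad or is output twice. An arm in $O_v\setminus O$ is good and is never output. So if there are at most $D$ mistakes, then $O$ and $O_v$ differ in at most $D$ arms, and $Z$ and $F(O_v)$ differ in at most $2D$.

With probability at least $0.99$ we also have $\sum_iW_i^2\le CT$. Cauchy–Schwarz then gives
$$\sum_{i\in Z}W_i\le C\sqrt{TS}+C\sqrt{TD}. \tag{7}$$

*Step 2: comparison with $\psi$.* Now let $\mathcal F$ be generated by the random tape and the observations up to time $T$. Given $\mathcal F$, the set $Z$ is fixed and the $x_i$ are independent. The posterior of $x_i$ is its prior reweighted by
$$\mathcal L_i(x)=(\xi+x)^{n_{i,1}}(1-\xi-x)^{n_{i,0}},$$
where $n_{i,1}$ and $n_{i,0}$ count the observed ones and zeros of arm $i$.

Since $W_i=h(x_i)\mathcal L_i'(x_i)/\mathcal L_i(x_i)$, the conditional mean of $W_i-\psi(x_i)$ is proportional to
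$$\int\big(h\pi\mathcal L_i'+(h\pi)'\mathcal L_i\big)=\int(h\pi\mathcal L_i)'=0.$$
By conditional independence,
$$\mathbb E\Big(\sum_{i\in Z}(W_i-\psi(x_i))\Big)^2=\mathbb E\sum_{i\in Z}(W_i-\psi(x_i))^2\le CT+2\,\mathbb E\sum_{i\in Z}\psi(x_i)^2.$$
Apply Chebyshev's inequality with failure probability $0.01$, and combine the result with (7). ∎

### 6.2 Proof of Theorem 4

**(a)** Put $L=\ln(K/(16k))$, so that $L\ge cL_\lambda$, and put $\sigma=\Delta/L$. Take the probability density $\pi(x)\propto e^{-|x|/\sigma}$ on $[-2\Delta,2\Delta]$. Choose $h$ so that $h\pi=\pi-\pi(2\Delta)$ on that interval. Then $\psi(x)=\operatorname{sign}(x)/\sigma$.

For a random arm,
$$\Pr(x_i\ge\Delta)=\frac{e^{-L}}{2(1+e^{-L})}\ge\frac{4k}K.$$
The number of random arms with $x_i\ge\Delta$ thus has mean at least $2k$, and is at least $k$ with probability $0.99$. Also $\pi\le1/\sigma$, so the probability that some gap is below $\gamma$ is at most $2K\gamma/\sigma\le2\ln K/K\le0.01$.

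The learner's two guarantees fail with probability at most $1/4$ each. Hence, with positive probability, both (6) and the inequality of Lemma 7 hold. This gives
$$\frac k{2\sigma}\le\frac{k-2D}\sigma\le C\sqrt{T(S+D)}+\frac{C\sqrt k}\sigma.$$
For large $k$ we obtain $T\ge ck^2/((S+D)\sigma^2)$, which is (a).

**(b)** We may assume $\gamma\ge\Delta/\sqrt k$. Raising $\gamma$ to this value preserves the hypotheses and changes the claimed minimum by at most a constant factor. We may also assume $T\le cK/\gamma^2$ for a small $c$, since otherwise we are done.

Put $p=8k/K$. A random arm has $x_i=-\gamma$ with probability $1-p$, and is otherwise uniform on $[\gamma,2\Delta]$. As before, at least $k$ random arms have $x_i\ge\Delta$ with probability $0.99$.

Let $h$ be piecewise linear with $h(\gamma)=0$, $h(2\gamma)=1$ and $h(2\Delta)=0$. Then $\psi=-1/\gamma$ on $(\gamma,2\gamma)$, and $1/(2\Delta)\le\psi\le1/\Delta$ on $(2\gamma,2\Delta)$.

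Let $V$ count the arms of $Z$ with $x_i\in[\gamma,2\gamma]$, and let $n_i$ be the number of pulls of arm $i$ by time $T$. For $y\in[\gamma,2\gamma]$, the chain rule for relative entropy and Pinsker's inequality give
$$\Pr(i\in Z\mid x_i=y)\le\Pr(i\in Z\mid x_i=-\gamma)+C\gamma\sqrt{\mathbb E[n_i\mid x_i=-\gamma]}.$$
Since $\Pr(x_i=-\gamma)\ge1/2$, the right sides sum to at most $2k+C\gamma\sqrt{KT}$. Therefore
$$\mathbb EV\le\frac{p\gamma}\Delta\big(2k+C\gamma\sqrt{KT}\big)\le\frac{k\gamma}{1000\Delta}.$$

With probability at least $0.99$, $V\le k\gamma/(10\Delta)$. Together with (6), this implies
$$\sum_{i\in Z}\psi(x_i)\ge\frac{k-D-V}{2\Delta}-\frac V\gamma\ge\frac k{4\Delta}.$$
Moreover,
$$\mathbb E\sum_{i\in Z}\psi(x_i)^2\le\frac k{\Delta^2}+\frac{\mathbb EV}{\gamma^2}\le\frac{2k^{3/2}}{\Delta^2}.$$
All the required events again hold together with positive probability. Lemma 7 gives $k/(4\Delta)\le C\sqrt{T(S+D)}+Ck^{3/4}/\Delta$, and (b) follows.

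**(c)** Now let all $K$ arms be independent, with $x_i=\Delta$ with probability $p=(\lambda+10\sqrt\lambda)/K\le0.6$, and $x_i=-\Delta$ otherwise. By Chebyshev's inequality, $\lambda\le m\le\lambda+20\sqrt\lambda$ with probability at least $0.98$.

Let $V$ be the number of arms on which $O$ and the set of good arms differ. The hypotheses imply
$$\Pr(V\le20\sqrt\lambda)\ge0.48. \tag{8}$$

Let $G_i$ be the log-likelihood ratio of $+\Delta$ against $-\Delta$ for the observations of arm $i$ up to time $T$. Given $x$, each pull changes it by $O(\Delta)$, with drift $O(\Delta^2)$. Hence
$$\mathbb E\sum_i|G_i|\le C\Delta^2T+C\Delta\sqrt{KT}.$$
If $T\le cK\ln\lambda/\Delta^2$, Markov's inequality shows that the average of the $|G_i|$ is at most $\frac14\ln\lambda$ with probability at least $0.9$.

Given the tape and the observations, the signs of the arms are independent, and each sign of arm $i$ has probability at least $(p/2)e^{-|G_i|}$. On the preceding event, $V$ is therefore a sum of conditionally independent indicators. By Jensen's inequality its conditional mean is at least $\lambda^{3/4}/2$. For large $\lambda$, Chebyshev's inequality gives $\Pr(V\le20\sqrt\lambda)\le0.2$, contradicting (8). ∎

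### 6.3 The Trade-off

Let $T^*$ be the least $T$ for which some $\delta$-correct $S$-bit learner has $\Pr(\tau_\lambda\le T)\ge3/4$ on every $\gamma$-instance with $m\ge\lambda$ and $\Delta_{(\lambda)}\ge\Delta$.

**Corollary 1.** Assume (3), $1/K\le\delta\le1/4$, $\sqrt K\le\lambda\le K/2$, $K\ge C$, and $2\gamma\le\Delta\le\min(\xi,1-\xi)/4$. If $\gamma\le\Delta/K^2$, then
$$T^*=\Theta\left(\frac{K\ln K}{\Delta^2}+\frac{\lambda^2\ln^2(K/\lambda)}{S\Delta^2}\right).$$
For every admissible $\gamma$, $T^*$ is within a factor $O(\ln^2K)$ of
$$\min\left\{\frac K{\gamma^2},\ \frac{K+\lambda^2/S}{\Delta^2}\right\}.$$

*Proof.* The first claim combines Theorem 2 with Theorem 4(a) and (c). The second combines Theorems 2 and 3, the inequality $\tau_\lambda\le\tau_{\rm stop}$, and Theorem 4(b) and (c). ∎

Taking $\lambda=\lfloor K/2\rfloor$ shows that the rate $O(K\ln K/\Delta^2)$ requires $\Omega(K/\ln K)$ bits when $\gamma\le\Delta/K^2$. Subject to (3), Theorem 2 shows that this many bits give that rate for all $\lambda$.

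## 7 Conclusion

Under small threshold gaps, reporting good arms early and reporting each of them exactly once are jointly expensive in memory, although each task alone needs very little. The additional cost of the $\lambda$-th output is of order $\lambda^2\log^2(K/\lambda)/(S\Delta^2)$. SketchGAI attains this cost for all outputs at once, without a penalty in its total sample complexity.

The optimality proved here is minimax, and holds for $\delta$ fixed or as small as $1/K$. We do not determine the trade-off on individual instances, as $\delta\to0$ with $K$ fixed, or below polylogarithmic memory.

## Appendix A. The Comparison Test

*Proof of Lemma 3.* Write $d=d_i$. At level $j$, Hoeffding's inequality gives
$$\Pr(|\hat x-x_i|\ge tw)\le2\exp\big(-16\varphi(2^j)t^2\big). \tag{9}$$

**Part 1.** By (1), the batch sizes grow geometrically as the level decreases, so their sum is $O(Y/w^2)$. At a level with $2^j\ge\ell$, (9) bounds the probability of an error above $2^{j-1}w$ by $2e^{-4\ell}$. There are at most $J\le e^\ell$ such levels.

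**Part 2.** Suppose that an accurate run stops at a level with $2^j\ge\ell$. Then its bit is correct and $|x_i-c_i|>2^{j-1}w$. If it instead continues past the level with $2^j=\ell$, then $|x_i-c_i|\le1.5\ell w$. Both claims follow.

**Part 3.** Stopping at a level with $2^j\ge2d$ requires an error above $2^{j-1}w$. For such a level,
$$\Pr(\text{stop at }j)\le2\exp\big(-4\cdot4^j\varphi(2^j)\big). \tag{10}$$
By (2), these probabilities sum to at most $\sum_{j\ge1}2e^{-4\cdot2^{j/2}}+2Je^{-4\ell}\le1/2$. With probability at least $1/2$, therefore, $Y\ge\varphi(2d)\ge\varphi(d)/4$. This is the lower bound.

For the upper bound, levels with $2^j>d/4$ have load at most $16\varphi(d)$. Reaching a level with $2^j\le d/4$ requires an error of at least $dw/2$ at level $j+1$. By (9) and (1), this has probability at most $2e^{-\varphi(2^j)d^2}$. Consecutive values of $\varphi(2^j)d^2$ differ by a factor of at least $\sqrt2$, so
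$$\sum_j2\varphi(2^j)e^{-\varphi(2^j)d^2}\le C/d^2\le C\varphi(d).$$

**Part 4.** By Part 2, two accurate runs can disagree only if $d\le1.5\ell$ and $2^{j'}\le2\ell$. Assume $d\le1.5\ell$. From (10) and (2),
$$\mathbb E\big[16^{j'}\mathbf 1\{2^{j'}\le2\ell\}\big]\le(2d)^4+\sum_j2\cdot16^je^{-4\cdot2^{j/2}}\le Cd^4.$$

An accurate run can return a wrong bit only at a level with $2^j<\ell$. If $d>1$, this requires an error of at least $\max(d,2^j)w$. By (2),
$$\varphi(2^j)\max(d,2^j)^2\ge\sqrt{\max(d,2^j)}\ge\tfrac12\big(\sqrt d+2^{j/2}\big).$$
Summing (9) over $j$, the probability that both runs are accurate and disagree is at most $Ce^{-8\sqrt d}$. This bound is trivial for $d=1$. Cauchy–Schwarz now gives
$$\mathbb EX_i-1\le Cd^2e^{-4\sqrt d}\le C/d^2\le C\varphi(d).\qquad∎$$

## Appendix B. Calibration

*Proof of Lemma 4.* The number of pulls is $O(\ell^2\bar u^3b^2+\ell\bar u)$. Since $\bar u^3\le C\rho^2$ and $\ell\rho=K/s$, this is $O(K^2b^2/s^2+K)=O(B)$.

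The summands defining $M(ub)$ lie in $[1,1+\bar u]$. By the multiplicative Chernoff bound, their average over the sampled arms is within a factor two of $M(ub)$, except with probability $2e^{-\ell}$ per grid value.

Each estimate has error at most $1/(\bar ub)$, except with probability $2e^{-2\ell}$. Such an error changes a summand by a factor of at most $e$, and rounding up changes it by a factor of at most two. So, except with probability $CKe^{-\ell}$, every grid value satisfies
$$M(ub)/(2e)\le\hat M_u\le4e\,M(ub).$$
In particular, $M(u^*b)\le1200e<3300$.

If $u'\le(1+1/\ell)u$, then $1+u'\le(1+u)^{1+1/\ell}$. Each summand at $u'$ is therefore at most the corresponding summand at $u$ raised to the power $1+1/\ell$. Since $1+u\le e^\ell$, we get $M(u'b)\le eM(ub)$.

If $u^*<\bar u$, the next grid value has $\hat M>600$. It follows that $M(u^*b)\ge600/(4e^2)>20$.

Finally, $M$ is nondecreasing in $a$ and nonincreasing in $b$. As $b$ has doubled, the previous slope still satisfies $M\le3300$ and is at most $\bar ub$. Taking the larger of the two slopes preserves all the claims. ∎

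## Appendix C. The Cutoffs

*Proof of Lemma 5.* Put $\Lambda=\ln(1+u)$ and $m_i=\min\{e^{ax_i^+},1+u\}$, so that $\sum_im_i=KM(a)$.

To compute an expectation for one arm, write $U_i=\lceil NU\rceil/N$ with $U$ uniform on $[0,1]$. The variable $\theta=a^{-1}\ln(1+uU)$ has density $be^{a\theta}$ on $[0,\Lambda/a]$, and
$$0\le\theta_i-\theta\le1/(bN)\le w.$$

**Part 1.** Changing the argument of $\varphi$ by at most one changes its value by a factor of at most four. Hence
$$\varphi(d_i)\le4\varphi\big(|x_i-6\ell w-\theta|/w\big)+\varphi(2^J).$$
The last terms sum to at most $K\ell w^2\le s$. We split the expectation of the first term into two ranges.

On the range $\theta\le x_i^++1/a$, the density is at most $e\,b\,m_i$. By (2), this range contributes at most $Cbw\,m_i$. Since $bw=s/K$, these contributions sum to $O(s)$.

On the remaining range,
$$\varphi\big(|x_i-6\ell w-\theta|/w\big)\le\frac{\ell w^2a^2}{(a\theta-ax_i^+)^2},\qquad a\theta-ax_i^+>1.$$
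The difference $a\theta-ax_i^+$ is also at least $\Lambda/3$, unless $ax_i^+>\Lambda/3$ or $a\theta<2\Lambda/3$. By Markov's inequality, the first exception holds for at most a fraction $M(a)(1+u)^{-1/3}$ of the arms. The second has probability at most $2(1+u)^{-1/3}$. The total contribution of this range is thus at most
$$CK\ell w^2a^2\big(\Lambda^{-2}+(1+u)^{-1/3}\big)\le C\,\frac s\rho\,\frac{u^2}{\Lambda^2}\le Cs.$$
The last step uses $u/\ln(1+u)\le\bar u/\ln(1+\bar u)\le2\sqrt\rho$.

So $\mathbb E\sum_i\varphi(d_i)\le Cs$. The summands lie in $[0,1]$ and are $2\ell$-wise independent. Since $s\ge\ell$, Lemma 1 with $A$ a large multiple of $s$ proves Part 1 with failure probability at most $8e^{-\ell}$.

**Part 2.** If $\theta<x_i-8\ell w$, then $x_i>c_i+1.5\ell w$. By (4), $8\ell wa=8u/\rho\le1$. Therefore
$$\Pr(\theta<x_i-8\ell w)=\frac{\min\{e^{a(x_i-8\ell w)^+},1+u\}-1}u\ge\frac{m_i/e-1}u.$$
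If $M(a)\ge20$, the number of arms with $x_i>c_i+1.5\ell w$ has mean $\nu\ge6K/u\ge48s\ell$. By Lemma 1 with $A=5\nu/6$, it is at least $K/u$, except with probability $8e^{-\ell}$. ∎

## Appendix D. The Records

*Proof of Lemma 6.* Generate three independent runs of Compare for each arm, one for writing and two for reading. By Lemma 3(1), all are accurate except with probability $3Ke^{-\ell}$.

For an interval $I$ of arms, let $Y(I),Y'(I),Y''(I)$ be the three total loads, and put $\Phi(I)=\sum_{i\in I}\varphi(d_i)$. Define $X_i$ from the first two runs as in Lemma 3(4).

Apply Lemmas 2 and 3(3) to the loads, and apply Markov's inequality and Lemma 3(4) to $\prod_{i\in I}X_i$. Except with probability $5K^2e^{-\ell}$, every interval satisfies
$$\Phi(I)\le C\big(Y(I)+\ell\big)$$
and
$$\max\Big\{Y(I),\,Y'(I),\,Y''(I),\,\sum_{i\in I}\ln X_i\Big\}\le C\big(\Phi(I)+\ell\big).$$

*Resources.* Taking $I=[K]$ and using Lemma 3(1) bounds the number of pulls. There are $O(1+\Phi/\ell)$ blocks, and each takes $O(\ell)$ bits.

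A block $I$ has $Y(I)\le\ell+1$. The two displayed bounds therefore give an absolute constant $C_1$ such that every block satisfies
$$Y'(I)\le C_1\ell,\qquad \prod_{i\in I}X_i\le e^{C_1\ell}. \tag{11}$$
Each listed arm has load at least $\varphi(2\ell)=1/(4\ell)$, so a list has $O(\ell^2)$ arms.

*Decoding.* By Lemma 3(2), an unlisted arm has $|x_i-c_i|>2\ell w$, and all three of its runs agree. So the set $A^*=\{i\in I:z_i\ne z_i'\}$ lies in the list. By (11), it satisfies the product constraint in the reading procedure. Its fingerprint is the sum of the stored and new fingerprints, because the field has characteristic two.

Since $4^{-j}\le\varphi(2^j)$, the number of subsets satisfying the product constraint is at most
$$e^{C_1\ell}\prod_{i\in I}\big(1+4^{-j_i'}\big)\le e^{C_1\ell+Y'(I)}\le e^{2C_1\ell}.$$
The blocks, these subsets and $A^*$ are all independent of $\alpha$. For $A\ne A^*$, the equality $f(A)=f(A^*)$ makes $\alpha$ a root of a nonzero polynomial of degree at most $K$. This has probability at most $Ke^{-(2C_1+1)\ell}$.

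A union bound over the subsets and the at most $K$ blocks shows that, except with probability $K^2e^{-\ell}$, the reading procedure finds $A^*$ in every block. It then returns exactly the written bits. ∎
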